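# Successive Optimal Transportation Plans and Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

A sample grows one observation at a time, and a particle is carried, in a Markovian way, from each empirical measure to the next by the optimal plan for the quadratic cost. We ask whether the particle converges. Assuming that shortest paths through the sample are almost surely unique, we prove a maximal inequality of martingale type with a universal constant. It yields almost sure convergence for every lower semicontinuous or almost everywhere continuous density on $\mathbb R^p$. If the density is supported by a convex body and lies there between two positive constants, the mean square distance to the limit is of exact order $n^{-1/p}$. For a Gaussian law on a separable Hilbert space, with covariance eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$ not all zero, the particle converges if and only if $\sum_k(\sum_{i\ge k}\sigma_i^2)^{1/2}<\infty$. Otherwise its trajectory is almost surely dense in the support.

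*AMS subject classifications:* 60B10, 60F15, 49Q22.

*Key words and phrases:* Wasserstein distance, empirical measures, Skorohod representation, forward and backward martingales, first-passage percolation, Gaussian measures.

## 1. INTRODUCTION

Let $P$ and $Q$ be probability measures with finite second moments on a separable real Hilbert space $\mathbb H$. Their Wasserstein distance is given by

$$W^2(P,Q)=\min\{E\|X-Y\|^2:\ \mathscr L(X)=P,\ \mathscr L(Y)=Q\}.$$

A minimizing pair is an *optimal transportation plan* (o.t.p.). If it has the form $(X,H(X))$, we call $H$ an optimal map.

In [5], Cuesta-Albertos, Matrán and Tuero-Díaz proved the following extension of a result of Tuero [17]. Suppose that $P_n\to P$ and $Q_n\to Q$ weakly in $\mathbb R^p$, that all these laws have finite second moments, and that $P$ has a density. Let $H_n$ and $H$ be optimal maps from $P_n$ to $Q_n$ and from $P$ to $Q$. If $\mathscr L(X_n)=P_n$ and $X_n\to X$ almost surely (a.s.), then $H_n(X_n)\to H(X)$ a.s. Their main application concerns empirical measures.

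That theorem takes the a.s. convergent sequence $\{X_n\}_n$ as given. It is natural to ask whether the empirical o.t.p.'s produce such a sequence by themselves. Let $U_1,U_2,\dots$ be independent with law $P$, and let $P_n$ be the empirical measure of the first $n$ observations. Given the sample, let $\{X_n\}_n$ be the Markov chain for which

$$(X_{n-1},X_n)\ \text{ is the o.t.p. between } P_{n-1}\text{ and }P_n,\qquad n\ge2. \tag{1}$$

Thus $X_n$ is the position of one grain of mass when the empirical measure is updated at least cost after each observation. *Does $X_n$ converge?*

On the line, (1) is the discrete Markov-quantile process of Boubel and Juillet [4] for the marginals $P_n$. The rank of $X_n$ then evolves as a Pólya urn, and convergence follows. Without an order, the usual sufficient condition for glued plans to converge is $\sum_nW(P_{n-1},P_n)<\infty$ (see [3, Section 7.1]). It is of no use here: by comparing means, $W(P_{n-1},P_n)\ge\|U_n-\bar U_{n-1}\|/n$, where $\bar U_n$ is the sample mean.

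There is also a real obstacle. In dimension greater than one, optimal maps composed around a loop of measures rearrange the mass, as studied by Abdelgalil and Georgiou [1, 2]. For this reason no nonsummable bound on the steps ensures convergence for general sequences of laws (Example 4.3).

We show that empirical measures behave better. Under a uniqueness assumption, satisfied by all densities on $\mathbb R^p$ and all Gaussian laws other than point masses, and for $P$ with finite second moment, we obtain (Corollary 3.3)

$$E\sup_{n\ge m}\|X_n-X_m\|^2\le25\sum_{n>m}E\,W^2(P_{n-1},P_n). \tag{2}$$

So the steps add in square, as those of a martingale do. Lemma 3.4 is a companion inequality which gives lower bounds. To our knowledge the chain (1) has not been studied outside the line. The two inequalities have the following consequences.

### 1.1. *Almost Sure Representations Built from the Sample*

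Theorem 4.1 shows that $X_n$ converges a.s. whenever $P$ has a lower semicontinuous or almost everywhere continuous density on $\mathbb R^p$. No moments are needed, and the support may be disconnected. For almost every sample, (1) is then a Skorohod representation of the convergence $P_n\to P$, obtained without knowing $P$ or the future observations. If $P$ has a finite second moment, it can serve as the sequence $\{X_n\}_n$ in the theorem of [5].

Some hypothesis is necessary, since convergence fails for a nonatomic law on $\mathbb R^4$ (Example 4.4). We have not been able to decide whether absolute continuity alone suffices.

### 1.2. *The Price of Transporting Step by Step*

Suppose that $P$ is supported by a convex body, on which its density lies between two positive constants. Theorem 4.2 shows that $E\|X_n-X_\infty\|^2$ is of exact order $n^{-1/p}$. For the uniform law on a cube with $p\ge3$, the optimal cost $E\,W^2(P_n,P)$ is of order $n^{-2/p}$ (see [16]). In that case the coupling of $P_n$ and $P$ made of optimal steps costs, in order of magnitude, the square root of the optimum.

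### 1.3. *Limits with Independent Marginals*

One motivation of [5] was that a limit of optimally coupled pairs should remain completely dependent. Along the chain (1), dependence may instead be lost entirely. Theorem 5.1 determines the Gaussian laws for which this happens.

If the covariance eigenvalues are of order $i^{-b}$, the chain converges when $b>3$. When $1<b\le3$ it is a.s. dense in the support, and the unconditional law of $(X_m,X_n)$ tends to $P\otimes P$ as $n\to\infty$. In $L^2[0,1]$, samples of integrated Brownian motion ($b=4$) belong to the first case and samples of Brownian motion ($b=2$) to the second.

## 2. NOTATION AND PRELIMINARY RESULTS

We write $S_n=\{U_1,\dots,U_n\}$ for the unordered sample and $B(x,r)$ for an open ball. The letters $c,C$ denote positive constants which do not depend on the sample size and may change from line to line. Probabilities and expectations include the randomness of the sample unless a conditioning is shown.

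Let $S\subset\mathbb H$ be finite. A *path* in $S$ is a sequence $(x_0,\dots,x_\ell)$ of distinct points of $S$. Its *steps* are the pairs $(x_{i-1},x_i)$, and its *cost* is $\sum_i\|x_i-x_{i-1}\|^2$. The least cost of a path from $x$ to $y$ defines a metric $d_S(x,y)$, and a path attaining it is a *geodesic*. Subpaths and reversals of geodesics are geodesics. This is the Euclidean first-passage metric of Howard and Newman [10], also called the sample Fermat distance. Its asymptotic behavior is studied in [9, 11].

We say that $P$ is *generic* if it has no atoms and, for every $n$, a.s. any two points of $S_n$ are joined by only one geodesic.

**PROPOSITION 2.1.** *Laws with a density on $\mathbb R^p$, and Gaussian laws on $\mathbb H$ other than point masses, are generic.*

*Proof.* In both cases there is a unit vector $e$ such that $\langle U_1,e\rangle$ has a conditional density given the projection of $U_1$ on $e^\perp$. Two different paths of indices with the same first and last terms have different sets of unordered edges. Hence their costs differ by $\sum_{i<j}c_{ij}\|U_i-U_j\|^2$, with some $c_{ij}\neq0$. Given the projections on $e^\perp$, this is a nonconstant polynomial in the variables $\langle U_i,e\rangle$, so it is a.s. nonzero. ∎

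Suppose that $S$ has $n\ge2$ points and unique geodesics, denoted by $\gamma_{xy}$. For distinct $u,w\in S$, let $s_u(w)$ be the point following $w$ on $\gamma_{wu}$, and put

$$t_u(w)=\#\{x\in S\setminus\{u\}:\ w\in\gamma_{xu}\}\in\{1,\dots,n-1\}.$$

The next statement is an instance of the classical relation between minimum cost flows and shortest paths (see [8]).

**PROPOSITION 2.2.** *The o.t.p. between the uniform laws on $S\setminus\{u\}$ and on $S$ is unique in law. It sends $w$ to $s_u(w)$ with probability $t_u(w)/n$, and otherwise leaves $w$ in place.*

*Proof.* The edges $(w,s_u(w))$ form a tree with root $u$, in which $t_u(w)$ counts $w$ and its descendants. Under the plan described, a point $w\ne u$ keeps the mass $(n-t_u(w))/(n(n-1))$ and receives $(t_u(w)-1)/(n(n-1))$ from its children. It ends with mass $1/n$, and therefore so does $u$.

Every pair $(X,Y)$ with the given marginals satisfies

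$$\|X-Y\|^2\ge d_S(X,u)-d_S(Y,u),$$

and the expectation of the right side depends only on the marginals. By uniqueness of geodesics, equality holds exactly when $Y=X$ or $Y=s_u(X)$. So our plan is optimal, and any o.t.p. moves mass only along the edges of the tree, toward the root. The marginals then determine the amounts moved, by induction from the leaves. ∎

From now on $P$ is generic. Take independent uniform variables $\xi_2,\xi_3,\dots$ on $[0,1]$, independent of the sample. Put $X_1=U_1$ and, with $S=S_n$, $u=U_n$ and $w=X_{n-1}$,

$$X_n=\begin{cases}s_u(w),&\text{if }\xi_n\le t_u(w)/n,\\ w,&\text{otherwise.}\end{cases}$$

This is the chain (1). Given the sample, $X_n$ has law $P_n$; unconditionally, it has law $P$.

The pairs $Z_n=(S_n,X_n)$ form a Markov chain, because $Z_n$ is a function of $(Z_{n-1},U_n,\xi_n)$. We set $\mathscr F_n=\sigma(Z_1,\dots,Z_n)$ and $\mathscr G_n=\sigma(Z_n,Z_{n+1},\dots)$.

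Let $\Gamma_n$ be the geodesic from $U_1$ to $U_2$ in $S_n$. We denote its expected cost by $D_n$ and its expected number of steps by $L_n$.

**PROPOSITION 2.3.** *For distinct $w,v\in S$, the probability*

$$\pi_S(w,v)=\Pr(X_{n-1}=w,\ X_n=v\mid S_n=S)$$

*is symmetric in $(w,v)$. If $\Phi(S,w,v)\ge0$ is measurable and vanishes for $w=v$, then*

$$E\,\Phi(S_n,X_{n-1},X_n)=\frac1n\,E\sum_{(w,v)\in\Gamma_n}\Phi(S_n,w,v), \tag{3}$$

*the sum being over the steps of $\Gamma_n$. In particular, $E\,W^2(P_{n-1},P_n)=D_n/n$.*

*Proof.* Given $S_n=S$, the pair $(U_n,X_{n-1})$ is uniform among the ordered pairs of distinct points of $S$. Therefore

$$\pi_S(w,v)=\frac{1}{n^2(n-1)}\sum_{u:\,s_u(w)=v}t_u(w)=\frac{\#\{(x,u):\ (w,v)\text{ is a step of }\gamma_{xu}\}}{n^2(n-1)}.$$

Reversing the geodesics proves the symmetry. Formula (3) follows because $(U_1,U_2)$ is also uniform among these $n(n-1)$ pairs. ∎

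We shall estimate $D_n$ and $L_n$ with the following proposition. Part (b) is a form of the path counting argument of first-passage percolation (see [12]).

**PROPOSITION 2.4.** (a) *If $y_0,\dots,y_M\in\mathbb H$ and $y_0,y_M\in S$, then*

$$d_S(y_0,y_M)\le3\sum_{i=1}^M\|y_i-y_{i-1}\|^2+6\sum_{i=1}^{M-1}\operatorname{dist}(y_i,S)^2.$$

(b) *Let $P$ have a finite second moment. For $\lambda>0$ put $\theta(\lambda)=\sup_xEe^{-\lambda\|U_1-x\|^2}$. Then*

$$L_n\log\frac1{2n\theta(\lambda)}\le\lambda D_n.$$

*Proof.* For (a), replace each $y_i$ by a nearest point of $S$, use $(a_1+a_2+a_3)^2\le3(a_1^2+a_2^2+a_3^2)$, and erase loops.

For (b), write $\theta=\theta(\lambda)$. There are at most $n^j$ paths of indices which start at $1$ and have $j$ steps. Integrating successively from the last point, each satisfies $Ee^{-\lambda\,\mathrm{cost}}\le\theta^j$. If $\ell$ and $d$ are the number of steps and the cost of $\Gamma_n$, it follows that

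$$E\big[(2n\theta)^{-\ell}e^{-\lambda d}\big]\le\sum_{j\ge1}(2n\theta)^{-j}n^j\theta^j=1.$$

Jensen's inequality gives the result. ∎

## 3. MARTINGALE INEQUALITIES FOR THE CHAIN

We shall split each increment into a forward and a backward martingale difference. This device is due to Lyons and Zheng [13] for stationary reversible processes; see [14] for reversible chains and [15] for a nonreversible version.

The chain $Z_n$ is neither stationary nor reversible, and the jump of the particle is correlated with the change in the sample. Two facts replace reversibility. One is the symmetry of $\pi_S$. The other is that every edge has a direction in which it is never crossed with probability greater than $1/2$, whichever point is the new observation.

To make the second fact precise, let $S$ have $n$ points, and for distinct $w,v\in S$ put

$$a(w,v)=\#\{x\in S:\ d_S(x,w)<d_S(x,v)\}.$$

Let $\varepsilon_S(w,v)$ be $1$, $1/2$ or $0$ according as $a(w,v)$ is less than, equal to, or greater than $a(v,w)$. Then

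$$\varepsilon_S(w,v)+\varepsilon_S(v,w)=1. \tag{4}$$

If $v=s_u(w)$ and $w\in\gamma_{xu}$, then $v$ follows $w$ on $\gamma_{xu}$, so $d_S(x,w)<d_S(x,v)$. Hence $t_u(w)\le a(w,v)$. Since $a(w,v)+a(v,w)\le n$, we get $t_u(w)\le n/2$ whenever $\varepsilon_S(w,s_u(w))>0$.

For fixed $n\ge2$ we use the abbreviations

$$V=s_{U_n}(X_{n-1}),\qquad q=t_{U_n}(X_{n-1})/n,\qquad \varepsilon=\varepsilon_{S_n}(X_{n-1},V),\qquad I=1_{\{X_n\ne X_{n-1}\}}.$$

The variables $V,q,\varepsilon$ and $Z_{n-1}$ are measurable for $\mathscr A=\sigma(S_n,U_n,X_{n-1})$, which is contained in $\sigma(Z_{n-1},Z_n)$. We have

$$E(I\mid\mathscr A)=q<1,\qquad\text{and}\qquad q\le\tfrac12\ \text{ on }\{\varepsilon>0\}. \tag{5}$$

Moreover, if $\Phi(S,w,v)\ge0$ is symmetric in $(w,v)$, then (4) and the symmetry of $\pi_S$ give

$$2E[\varepsilon I\,\Phi(S_n,X_{n-1},V)]=E[I\,\Phi(S_n,X_{n-1},V)]. \tag{6}$$

In this section the functions $f,g,h$ are measurable, with values in a separable Hilbert space.

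**LEMMA 3.1.** *Let $f\in L^2(P)$ and $\Delta_n=f(X_n)-f(X_{n-1})$. Then $\Delta_n=\alpha_n+\beta_n$, where $\alpha_n$ and $\beta_n$ are functions of $(Z_{n-1},Z_n)$ such that*

$$E(\alpha_n\mid Z_{n-1})=0,\qquad E(\beta_n\mid Z_n)=0,\qquad \max\{E\|\alpha_n\|^2,E\|\beta_n\|^2\}\le E\|\Delta_n\|^2.$$

*Proof.* Put $\delta=f(V)-f(X_{n-1})$, so that $\Delta_n=I\delta$, and define

$$\alpha_n=\varepsilon I\delta-\varepsilon(1-I)\frac q{1-q}\,\delta,\qquad \beta_n=(1-\varepsilon)I\delta+\varepsilon(1-I)\frac q{1-q}\,\delta.$$

By (5),

$$E(\|\alpha_n\|^2\mid\mathscr A)=\frac{\varepsilon^2q}{1-q}\|\delta\|^2\le2\varepsilon q\|\delta\|^2,$$

$$E(\|\beta_n\|^2\mid\mathscr A)=\Big((1-\varepsilon)^2+\frac{\varepsilon^2q}{1-q}\Big)q\|\delta\|^2\le q\|\delta\|^2.$$

Both right sides have expectation $E\|\Delta_n\|^2$, the first one by (6). Also $E(\alpha_n\mid\mathscr A)=0$, whence $E(\alpha_n\mid Z_{n-1})=0$.

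It remains to compute $E(\beta_n1_{\{X_n=x\}}\mid S_n=S)$ for $x\in S$. By (4), the first term of $\beta_n$ contributes

$$\sum_{v\ne x}\pi_S(v,x)\,\varepsilon_S(x,v)\,(f(x)-f(v)).$$

The second term vanishes unless $X_n=X_{n-1}$, so in it we may replace the indicator by $1_{\{X_{n-1}=x\}}$. Since $(1-I)q/(1-q)$ and $I$ have the same conditional mean given $\mathscr A$, this term contributes

$$E(\varepsilon I\delta\,1_{\{X_{n-1}=x\}}\mid S_n=S)=\sum_{v\ne x}\pi_S(x,v)\,\varepsilon_S(x,v)\,(f(v)-f(x)).$$

The two sums cancel by Proposition 2.3. ∎

**THEOREM 3.2.** *Let $P$ be generic and $f\in L^2(P)$. For every $m\ge1$,*

$$E\sup_{n\ge m}\|f(X_n)-f(X_m)\|^2\le25\sum_{n>m}E\|f(X_n)-f(X_{n-1})\|^2.$$

*If the series is finite, then $f(X_n)$ converges a.s. and in $L^2$.*

*Proof.* Fix $N>m$ and let $s^2=\sum_{m<n\le N}E\|\Delta_n\|^2$. The Markov property, used in both directions of time, gives $E(\alpha_n\mid\mathscr F_{n-1})=0$ and $E(\beta_n\mid\mathscr G_n)=0$. Thus, for $m\le n\le N$, the sums $A_n=\sum_{m<i\le n}\alpha_i$ form a martingale, and the sums $B_n=\sum_{n<i\le N}\beta_i$ form a reversed martingale for $\{\mathscr G_n\}$.

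By orthogonality, $A_N$ and $B_m$ have $L^2$ norm at most $s$. By Doob's inequality, $\max_n\|A_n\|$ and $\max_n\|B_n\|$ have $L^2$ norm at most $2s$. Since

$$f(X_n)-f(X_m)=A_n+B_m-B_n,$$

the inequality follows on letting $N\to\infty$.

If the series is finite, then $\sup_{n,n'\ge m}\|f(X_n)-f(X_{n'})\|$ tends to zero in $L^2$. As it decreases with $m$, it also tends to zero a.s. ∎

Taking for $f$ the identity, we obtain the inequality announced in the Introduction.

**COROLLARY 3.3.** *If $P$ is generic and has a finite second moment, then* (2) *holds. If moreover $\sum_nD_n/n<\infty$, then $X_n$ converges a.s. and in $L^2$.*

We turn to lower bounds. The second half of the next proof is the canonical path argument for Poincaré inequalities (see [7]), with the geodesics as paths.

**LEMMA 3.4.** *If $h(Z_n)$ and $g(Z_{n-1})$ are square integrable, then*

$$\big(E\|h(Z_n)-E(h(Z_n)\mid S_n)\|\big)^2\le4nL_n\,E\|h(Z_n)-g(Z_{n-1})\|^2.$$

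*Proof.* Write $h_x=h(S_n,x)$, $g=g(Z_{n-1})$ and $\mathscr E=E[I\|h_V-h_{X_{n-1}}\|^2]$. By (6),

$$\mathscr E=2E[\varepsilon I\|h_V-h_{X_{n-1}}\|^2]\le4E[I\|h_V-g\|^2]+4E[\varepsilon I\|h_{X_{n-1}}-g\|^2].$$

The last norm is $\mathscr A$-measurable, and $\varepsilon q\le1-q$ by (5). So the last expectation does not decrease when $\varepsilon I$ is replaced by $1-I$. This gives

$$\mathscr E\le4E\|h(Z_n)-g\|^2.$$

Given $S_n$, the point $X_n$ is uniform on $S_n$. Hence, by the Cauchy–Schwarz inequality and (3),

$$E\|h(Z_n)-E(h(Z_n)\mid S_n)\|\le E\|h_{U_1}-h_{U_2}\|\le E\sum_{(w,v)\in\Gamma_n}\|h_v-h_w\|\le(L_n\cdot n\mathscr E)^{1/2}.\quad∎$$

**THEOREM 3.5.** *Let $P$ be generic and assume that $\sum_n1/(nL_n)=\infty$. Then the tail $\sigma$-field $\bigcap_n\mathscr G_n$ is trivial. Almost surely, every point of the support of $P$ is a cluster point of $\{X_n\}_n$. For every $m$, the law of $(X_m,X_n)$ converges weakly to $P\otimes P$ as $n\to\infty$.*

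*Proof.* Let $A$ be a tail event. The martingale $M_n=\Pr(A\mid\mathscr F_n)$ converges to $1_A$ in $L^1$, and $M_n$ is a function of $Z_n$ by the Markov property. Since $\sum_nE|M_n-M_{n-1}|^2\le1$, Lemma 3.4 and the hypothesis imply that

$$\liminf_nE|M_n-\Pr(A\mid S_n)|=0.$$

The $\sigma$-fields $\sigma(S_n,U_{n+1},U_{n+2},\dots)$ decrease to a trivial one, by the Hewitt–Savage law. The reversed martingale theorem, followed by conditioning on $S_n$, gives $\Pr(A\mid S_n)\to\Pr(A)$ in $L^1$. Thus $1_A=\Pr(A)$ a.s.

If $O$ is open and $P(O)>0$, the tail event that $X_n\in O$ infinitely often has probability at least $P(O)$, hence probability one. A countable base of open sets gives the second assertion.

Finally, for every Borel set $B$ we have $\Pr(X_m\in B\mid\mathscr G_n)\to P(B)$ in $L^1$. Therefore $\Pr(X_m\in B,\,X_n\in B')\to P(B)P(B')$ for all Borel sets $B,B'$. ∎

## 4. CONVERGENCE IN EUCLIDEAN SPACES

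If the support of $P$ consists of two pieces at positive distance, then $D_n$ does not tend to zero and Corollary 3.3 does not apply. We avoid this difficulty by using Theorem 3.2 with functions of small support.

**THEOREM 4.1.** *Let $P$ have a density on $\mathbb R^p$. Assume that $P$-almost every point has a neighborhood on which the density is bounded below by a positive constant. (This holds if the density is lower semicontinuous or almost everywhere continuous.) Then $X_n$ converges a.s. to a random vector $X_\infty$, whose conditional law given the sample is $P$.*

*Proof.* Suppose that the density is bounded away from zero on $B(z,2r)$, and let $f(x)=(r-\|x-z\|)^+$. We first show that $f(X_n)$ converges a.s.

Put $\eta=n^{-1/(2p)}$, with $n$ so large that $\eta<r/2$. Let $\Omega_n$ be the event that $\operatorname{dist}(y,S_n)<\eta$ for every $y\in B(z,3r/2)$. This ball is covered by $C\eta^{-p}$ balls of radius $\eta/2$ centered in it, each of probability at least $c\eta^p$. Hence

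$$\Pr(\Omega_n^c)\le Cn^{1/2}\exp(-cn^{1/2}).$$

On $\Omega_n$ the following two statements hold.

(i) Any two sample points $x,y\in B(z,r)$ satisfy $d_{S_n}(x,y)\le C\eta$. To see this, divide the segment $[x,y]$ into $\lceil1/\eta\rceil$ equal parts and apply Proposition 2.4(a).

(ii) A step $(w,v)$ of a geodesic with an endpoint in $B(z,r)$ has length less than $2\eta$. Indeed, the open ball with diameter $[w,v]$ contains no sample point $x$, since such a point would satisfy $\|w-x\|^2+\|x-v\|^2<\|w-v\|^2$. If $\|w-v\|\ge2\eta$, this empty ball contains a ball of radius $\eta$ centered at distance $\eta$ from the endpoint in question. This is impossible on $\Omega_n$.

The function $f$ changes only along steps with an endpoint in $B(z,r)$. All such steps of $\Gamma_n$, except at most two, lie between its first and last points in that ball. By (i) and (ii),

$$\sum_{(w,v)\in\Gamma_n}|f(v)-f(w)|^2\le C\eta+8\eta^2\qquad\text{on }\Omega_n.$$

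The same sum never exceeds $nr^2$. From (3) we get $E|f(X_n)-f(X_{n-1})|^2\le Cn^{-1-1/(2p)}$, and Theorem 3.2 applies.

Thus, a.s., $f(X_n)$ converges simultaneously for all such functions with rational $z$ and $r$. Let $G$ be the open set of points described in the hypothesis. For compact $K\subset G$, the probability that $X_n\in K$ infinitely often is at least $P(K)$. As $P(G)=1$, the sequence a.s. has a cluster point $x\in G$.

Our countable family contains functions with $f(x)>0$ and $r$ arbitrarily small. For each of them $\lim_nf(X_n)=f(x)>0$, so that $\|X_n-x\|<2r$ eventually. Hence $X_n\to x$. The last assertion holds because $P_n\to P$ weakly, a.s. ∎

The next result gives the rate. It also shows that no function of the past predicts the limit at a better rate than $X_n$ does.

**THEOREM 4.2.** *Let $K\subset\mathbb R^p$ be compact and convex. Let $P$ have a density which vanishes outside $K$ and lies between two positive constants on $K$. Then, for all $n\ge1$,*

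$$cn^{-1/p}\le E\|X_\infty-E(X_\infty\mid\mathscr F_n)\|^2\le E\|X_\infty-X_n\|^2\le E\sup_{k\ge n}\|X_k-X_n\|^2\le Cn^{-1/p}.$$

*Proof.* The two middle inequalities are immediate. By convexity, $P(B(y,r))\ge cr^p$ for $y\in K$ and $r\le\operatorname{diam}K$. So, for $n\ge3$ and $y\in K$,

$$E\operatorname{dist}(y,\{U_3,\dots,U_n\})^2\le\int_0^\infty2re^{-c(n-2)r^p}\,dr\le Cn^{-2/p}.$$

Divide $[U_1,U_2]$ into $\lceil n^{1/p}\rceil$ equal parts. Proposition 2.4(a) gives $D_n\le Cn^{-1/p}$, and the last inequality follows from (2) and Proposition 2.3.

Since the density is bounded, $\theta(\lambda)\le C\lambda^{-p/2}$. Taking for $\lambda$ a large multiple of $n^{2/p}$, we have $2n\theta(\lambda)\le1/e$. Proposition 2.4(b) then gives $L_n\le Cn^{1/p}$.

The martingale $M_n=E(X_\infty\mid\mathscr F_n)$ is a function of $Z_n$, by the Markov property, and $M_n-X_n\to0$ in $L^1$. Also $E(X_n\mid S_n)=\bar U_n\to EU_1$ in $L^1$. Consequently

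$$E\|M_n-E(M_n\mid S_n)\|\longrightarrow E\|U_1-EU_1\|>0.$$

By Lemma 3.4, $E\|M_k-M_{k-1}\|^2\ge ck^{-1-1/p}$ for all large $k$. Summing over $k>n$ proves the first inequality. ∎

Two examples mark the limits of these results. The first shows that (2) does not follow from the size of the steps alone. It uses the rotation produced by a triangle of Gaussian laws, described in [1].

**EXAMPLE 4.3.** Let $a_n>0$ and $\sum_na_n=\infty$. There are Gaussian laws $Q_n\to N(0,\mathrm{Id})$ on $\mathbb R^2$, with $W(Q_{n-1},Q_n)\le a_n$, whose successive o.t.p.'s define a sequence that does not converge in probability.

Take noncommuting symmetric positive definite matrices $A,B$ close to $\mathrm{Id}$, and let $F=(BA^2B)^{-1/2}$. The maps $A,B,F$ are optimal, being gradients of convex functions. Their product $FBA$ is a rotation through a small angle. This angle is not zero, because $BA$ is not symmetric.

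With $A_t=(1-t)\mathrm{Id}+tA$, the map $A$ can be carried out through the optimal maps $A_tA_s^{-1}$, $s<t$. Each moves the current law a distance proportional to $t-s$. The same is true of $B$ and $F$. Since $\sum_n a_n=\infty$, the triangle can be completed in finitely many admissible steps, starting at any time.

Start from $N(0,\mathrm{Id})$ and repeat the triangle until the accumulated angle has modulus between $\pi/2$ and $\pi$. Then begin again with new matrices, chosen to tend to $\mathrm{Id}$. The laws converge, but each stage displaces a point $x$ by at least $\sqrt2\,\|x\|$.

**EXAMPLE 4.4.** Let $P$ be the average of the uniform laws on the unit circles of two orthogonal planes in $\mathbb R^4$. Every step between the circles costs $2$, so the only geodesic between points of different circles is the direct step. A geodesic between points of the same circle a.s. stays in it, because the direct step costs less than $4$. It is a.s. unique, because the costs of two different paths differ by a nonconstant trigonometric polynomial in the angles. Thus $P$ is generic.

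Given $\mathscr F_{n-1}$, the point $U_n$ falls on the circle not containing $X_{n-1}$ with probability $1/2$. In that case $X_n=U_n$ with probability at least $1/n$. By the conditional Borel–Cantelli lemma, the chain a.s. changes circles infinitely often.

## 5. GAUSSIAN MEASURES

For Gaussian laws the conditions of Corollary 3.3 and Theorem 3.5 turn out to be complementary. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the positive eigenvalues of the covariance operator, followed by zeros if they are finite in number, and put

$$\tau_k=\Big(\sum_{i\ge k}\sigma_i^2\Big)^{1/2}.$$

**THEOREM 5.1.** *Let $P$ be a Gaussian law on $\mathbb H$ which is not a point mass.*

(a) *If $\sum_k\tau_k<\infty$, then $X_n$ converges a.s. and in $L^2$.*

(b) *If $\sum_k\tau_k=\infty$, then a.s. every point of the support of $P$ is a cluster point of $\{X_n\}_n$. Moreover, for every $m$ the law of $(X_m,X_n)$ converges weakly to $P\otimes P$.*

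*Proof.* We may assume that $P$ is centered. Define

$$\rho_k^2=\sum_i\sigma_i^2\min(1,i/k)^4,\qquad T_K=\sum_{k\le K}\tau_k.$$

Note that $\sigma_1k^{-2}\le\rho_k\le\tau_1$. Since $\min(i,k)^2\le\sum_{j\le\min(i,k)}2j$, Minkowski's inequality gives $\rho_k\le2k^{-2}\sum_{j\le k}j\tau_j$. Using $\sum_{k\ge j}k^{-2}\le2/j$, we obtain

$$\sum_{k\le K}\rho_k\le4T_K. \tag{7}$$

Below, constants do not depend on $k$.

We first claim that, if $Y$ has law $P$ and is independent of $U_3,\dots,U_n$, then

$$E\min_{3\le j\le n}\|U_j-Y\|^2\le C\rho_k^2\qquad\text{for }n\ge e^{8k},\ k\ge1. \tag{8}$$

This is a random quantization estimate of the kind studied in [6]; we prove the form needed here. In an eigenbasis, write the coordinates of $Y$ and $U_j$ as $\sigma_ig_i$ and $\sigma_ig_{ji}$, with independent standard normal variables $g_i,g_{ji}$. Call the index $j$ *good* if $|g_{ji}-g_i|\le(i/k)^2$ for every $i\le k$.

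For a standard normal $g$, a real number $a$ and $0<\delta\le1$,

$$\Pr(|g-a|\le\delta)\ge e^{-a^2/2}\Pr(|g|\le\delta)\ge\delta\,e^{-1-a^2/2}.$$

As $\prod_{i\le k}(i/k)^2\ge e^{-2k}$, each index is good with conditional probability at least $\exp(-3k-\frac12\sum_{i\le k}g_i^2)$, given the $g_i$. Also,

$$\Pr\Big(\sum_{i\le k}g_i^2>6k\Big)\le e^{-3k/2}\big(Ee^{g^2/4}\big)^k=e^{-3k/2}2^{k/2}\le e^{-k}.$$

Since $n-2\ge e^{7k}$, the probability that no index is good is at most $e^{-k}+\exp(-e^k)\le2e^{-k}$.

When there is a good index, use the first one. Its choice is independent of the coordinates beyond the $k$th, so this case contributes to (8) at most

$$\sum_{i\le k}\sigma_i^2(i/k)^4+2\sum_{i>k}\sigma_i^2\le2\rho_k^2.$$

When there is none, use $j=3$. By the Cauchy–Schwarz inequality this case contributes at most $Ce^{-k/2}\le C\rho_k^2$. This proves (8).

Now take $M=\lceil\tau_1/\rho_k\rceil$ and

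$$Y_i=\cos\Big(\frac{\pi i}{2M}\Big)U_1+\sin\Big(\frac{\pi i}{2M}\Big)U_2,\qquad0\le i\le M.$$

Each $Y_i$ has law $P$ and is independent of $U_3,\dots,U_n$, and $E\|Y_i-Y_{i-1}\|^2\le(\pi\tau_1/(2M))^2$. Proposition 2.4(a) and (8) yield

$$D_n\le C(M^{-1}+M\rho_k^2)\le C\rho_k\qquad\text{for }n\ge e^{8k}. \tag{9}$$

Let $J_k$ be the set of integers in $[e^{8k},e^{8k+8})$. The sums $\sum_{n\in J_k}1/n$ lie between two positive constants. If $\sum_k\tau_k<\infty$, then (7) and (9) give $\sum_nD_n/n<\infty$. Part (a) follows from Corollary 3.3.

Assume now that $\sum_k\tau_k=\infty$, so that all the $\tau_k$ are positive. A Gaussian integral in each coordinate shows that

$$\theta(\lambda)\le\prod_i(1+2\lambda\sigma_i^2)^{-1/2}.$$

For $\lambda=j/\tau_j^2$ this product is at most $e^{-j/2}$. Indeed, if $\lambda\sigma_j^2\ge1$, each of the first $j$ factors is at most $3^{-1/2}$. If $\lambda\sigma_j^2<1$, we apply the inequality $\log(1+2x)\ge x$, valid on $[0,1]$, to the factors with $i\ge j$.

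Choose $j=36k$. For $n\in J_k$,

$$\log\frac1{2n\theta(\lambda)}\ge18k-8k-9\ge k.$$

Proposition 2.4(b) and (9) therefore give $L_n\le C\rho_k/\tau_{36k}^2$ for $n\in J_k$.

Since $\tau_k$ is nonincreasing, $\sum_{k\le K}\tau_{36k}\ge(T_K-35\tau_1)/36$. By the Cauchy–Schwarz inequality and (7), for all large $K$,

$$\sum_n\frac1{nL_n}\ge c\sum_{k\le K}\frac{\tau_{36k}^2}{\rho_k}\ge c\,\frac{\big(\sum_{k\le K}\tau_{36k}\big)^2}{\sum_{k\le K}\rho_k}\ge c\,\frac{(T_K-35\tau_1)^2}{T_K}.$$

The right side tends to infinity with $K$, and (b) follows from Theorem 3.5. ∎
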